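# How Many Components Does an Importance Function Need? A Root Law for Singular Posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixture importance function is usually given one component per mode. This rule is of no help when the posterior lies along ridges that bend, cross or degenerate. We bound the number of components needed for a posterior proportional to $e^{-nK}$ on a cube of fixed dimension $p$. The function $K$ must be smooth on a larger cube and must nearly attain its minimum on the smaller one. Its singularities are unrestricted.

Let $R$ be the volume of the high-density region in units of $n^{-p/2}$. Then $n^{o(1)}\sqrt R$ multivariate $t$ or normal components suffice to make the largest normalized weight tend to one. If the components may be bent by triangular polynomial maps of degree $k$, then $n^{o(1)}R^{1/(k+1)}$ suffice. This exponent is optimal in the worst case when $p\ge k+1$. For analytic models with learning coefficient $\lambda$, under standard stochastic conditions, the count is at most $n^{(p/2-\lambda)/(k+1)+o(1)}$. We also give an explicit rule that places $O(\sqrt R)$ ordinary $t$ components and has polylogarithmic weights, provided that enlarging the cube changes the mass and $R$ by bounded factors.

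**Key Words:** Mixture, Importance sampling, Learning coefficient, Semialgebraic set, Triangular map, Weight function.

## 1 Introduction

Posterior expectations and marginal likelihoods are integrals against a function

$$f(\theta)=e^{-nK(\theta)},\qquad \theta\in\Theta\subset\mathbb R^p, \tag{1}$$

where $n$ is the sample size. Write $Z=\int f$ and $\pi=f/Z$. Importance sampling from a density $g$ is efficient when the normalized weight $w=\pi/g$ has a small squared variation coefficient,

$$CV^2=\int \pi^2/g-1\;\le\;\sup w-1. \tag{2}$$

Oh and Berger (1991) took $g$ to be a mixture of $t$ densities, with one component started at each mode and scaled by the Hessian there. They saw that further components could help, but found no natural place to start them. Later methods add or adapt components automatically (West 1993; Hoogerheide, Kaashoek and van Dijk 2007; Cappé et al. 2008). This leaves a basic question: how many components does a posterior need, and where do they belong?

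For nondegenerate modes the answer comes from the Laplace approximation; see Schillings, Sprungk and Wacker (2020). But mixture models, factor models, reduced-rank regressions and neural networks are singular. Their posteriors concentrate near analytic varieties, and their log marginal likelihoods carry a penalty $\lambda\log n$ in place of $(p/2)\log n$ (Watanabe 2009). General approximation rates for mixtures (Kruijer, Rousseau and van der Vaart 2010; Nguyen et al. 2025) concern a fixed target and do not use this geometry. Bhattacharya, Pati and Plummer (2020) and Wei and Lau (2023) construct variational approximations to singular posteriors, but in coordinates that resolve the singularities. We know of no earlier bound on mixture size, beyond counting grid cells, that holds in the original coordinates for arbitrary singularities.

The present paper gives such a bound in terms of a single volume. If the high-density region has volume $Rn^{-p/2}$, a grid of round components needs about $R$ of them. We show that, for smooth $K$ in fixed dimension and under the boundary condition of Section 2.1, free scale matrices reduce this count to its square root. Triangular maps of degree $k$ reduce it to its $(k+1)$-th root. Both statements hold up to a factor $n^{o(1)}$, and no resolution of singularities is used.

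Several of the ideas have precedents. Reducing smooth functions to semialgebraic pieces with controlled derivatives is the method of Yomdin (1987) and Gromov (1987), and our charts rest on the Lipschitz cells of Kurdyka (1992). The point here is to control the derivative in each direction by the width of the chart in that direction, so that the number of pieces depends only on volume. Square-root counts are known in the approximation of convex bodies by polytopes (Dudley 1974; Arya, da Fonseca and Mount 2012), and the duality argument of Section 3 is a nonconvex relative of the latter work. The fourth-root scale for nonnegative functions comes from Fefferman and Phong (1978).

Section 2 describes the root law and its statistical consequences. Section 3 gives the explicit rule for $t$ components. Section 4 presents an example showing that the exponent is sharp, and Section 5 concludes. Formal statements and proofs are in the appendix.

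## 2 The Size of a Mixture Importance Function

### 2.1 The Integrands

Let $\Theta=[0,1]^p$ and $\Theta^+=[-1,2]^p$, and put $f=0$ outside $\Theta$. We say that $K$ satisfies **condition $A(r,L)$** if

- $K\in C^r(\Theta^+)$, and its partial derivatives of order at most $r$ are bounded by $L$;
- $K\ge0$ on $\Theta^+$, and $\min_\Theta K\le(\log n)/n$.

The function $K$ may depend on $n$ and on the data, and a smooth positive prior can be absorbed into it. The second requirement excludes a posterior pressed against the boundary by a likelihood that keeps rising outside. Ridges may still run into the boundary.

Define

$$S=\{\theta\in\Theta:\ nK\le(p+2)\log n\},\qquad R=n^{p/2}\,\mathrm{vol}\{\theta\in\Theta:\ nK\le(p+3)\log n\}. \tag{3}$$

Up to logarithms, $R$ is of order one for finitely many nondegenerate modes, and of order $n^{d/2}$ for a nondegenerate ridge of dimension $d$.

### 2.2 Components of Degree $k$

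Fix $\alpha\in(0,\infty]$. Let $\psi$ be the standard $p$-variate $t$ density with $\alpha$ degrees of freedom, or the standard normal density if $\alpha=\infty$. For $k\ge1$, a **map of degree $k$** has the form

$$\Phi(z)=O\,\big(s_iz_i+P_i(z_1,\dots,z_{i-1})\big)_{i=1}^p, \tag{4}$$

where $O$ is orthogonal, $s_i>0$, and each $P_i$ is a polynomial of degree at most $k$. A **component of degree $k$** is the density of $\Phi(z)$ for $z\sim\psi$. A **cell of degree $k$** is a set $\Phi([0,1]^p)$.

The map (4) has constant Jacobian and is inverted by successive substitution, so a component is easy to simulate and to evaluate. The components of degree one are exactly the elliptical $t$ densities used by Oh and Berger. Higher degrees give simple instances of the triangular transport maps of El Moselhy and Marzouk (2012) and the additive flows of Dinh, Krueger and Bengio (2014).

### 2.3 The Root Law

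Fix $\eta>0$, and suppose that $A(r,L)$ holds with $r$ large enough in terms of $p,\alpha,\eta$. Theorem A.1 shows that for large $n$ there is a mixture of $m$ components of degree $k$ with

$$m\le n^{\eta}R^{1/(k+1)},\qquad \sup w\le1+n^{-c}, \tag{5}$$

where $c>0$. By (2), $CV^2$ tends to zero. Moreover, for every function with finite posterior variance, the ratio estimator has asymptotic variance at most $1+n^{-c}$ times that of independent posterior sampling. Since $R\le n^{p/2}$, taking $k$ large gives an importance function whose number of parameters is an arbitrarily small power of $n$.

The same construction yields a single cell of degree $k$ whose uniform density $q$ satisfies

$$\mathrm{KL}(q\,\|\,\pi)\le\frac{\log R}{k+1}+\eta\log n. \tag{6}$$

### 2.4 Singular Models

In an analytic model, the set of parameters within Kullback–Leibler divergence $t$ of the truth has volume $t^{\lambda+o(1)}$ as $t\to0$. The number $\lambda\le p/2$ is the learning coefficient. Under the stochastic conditions of Corollary A.1, $R\le n^{p/2-\lambda+o(1)}$ with probability tending to one. The count in (5) is then

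$$m\le n^{(p/2-\lambda)/(k+1)+o(1)}. \tag{7}$$

Thus the quantity $p/2-\lambda$, which measures the error of the Bayesian information criterion, also bounds the size of an importance function.

The left side of (6) is the error of the variational lower bound on $\log Z$. When Watanabe's expansion of the marginal likelihood applies, the best such bound from one cell of degree $k$ therefore has penalty at most

$$\Big(\lambda+\frac{p/2-\lambda}{k+1}+o(1)\Big)\log n. \tag{8}$$

A single affine map closes at least half of the gap between the information criterion and the log marginal likelihood. A map of degree $k$ closes at least the fraction $k/(k+1)$.

## 3 Placement of the $t$ Components

### 3.1 The Rule

The construction behind (5) is not intended for computation. For $k=1$ there is a much simpler one, with a weaker bound on the weights. Take $\alpha<\infty$ and put $\beta=(p+2)(\log n)/n$.

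- **Step 1 (Locations).** Let $\theta_1$ maximize $f$ on $S$. Given $\theta_1,\dots,\theta_j$, let $\theta_{j+1}$ maximize $f$ over the points of $S$ at distance at least $\beta^{1/4}$ from all of them. Stop when no such point remains, and call the number of points $m$.

- **Step 2 (Scales).** Let $H_j^+$ be the Hessian of $K$ at $\theta_j$ with its negative eigenvalues replaced by zero. Put
$$M_j=H_j^++\sqrt\beta\,I,\qquad T_jT_j'=(nM_j)^{-1},$$
and let $g_j$ be the density of $\theta_j+T_jz$ for $z\sim\psi$.

- **Step 3 (Mixing weights).** With $|T_j|$ the absolute determinant, take
$$g\ \propto\ \sum_{j=1}^m f(\theta_j)\,|T_j|\,g_j+n^{-p-2}\psi .$$

The last term is a defensive component in the sense of Hesterberg (1995).

### 3.2 Justification for the Rule

Let $Z^+$ and $R^+$ be $Z$ and $R$ computed over $\Theta^+$ in place of $\Theta$. Theorem A.2 requires only four derivatives, and gives

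$$m\le C\sqrt{R^+},\qquad \sup w\le C(\log n)^{p+\alpha/2}\,Z^+/Z. \tag{9}$$

The square root comes from two packings. Small ellipsoids with shape $M_j^{-1}$ fit disjointly into the high-density region, which bounds $\sum_j(\det M_j)^{-1/2}$ by $CR^+$. Ellipsoids with the dual shape $M_j$ fit into the Voronoi cells of the $\theta_j$, which bounds $\sum_j(\det M_j)^{1/2}$ by a constant. The product of the two sums is at least $m^2$.

Suppose that $K$ is fixed and has finitely many global minima, all interior and nondegenerate. For large $n$, Step 1 then returns exactly those points, and the term $\sqrt\beta I$ is negligible. The rule thus reduces asymptotically to the Oh–Berger initialization at the dominant modes. In other cases it supplies starting values for the additional components.

## 4 An Example

Let $d\ge1$ and $d(k+1)\le p$. Form $d$ disjoint blocks of coordinates, each written $(x_1,\dots,x_{k+1})$, and let

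$$K(\theta)=\sum_{\text{blocks}}\ \sum_{l=2}^{k+1}(x_l-x_1^l)^2+\sum_{\text{other }i}(\theta_i-\tfrac12)^2. \tag{10}$$

This polynomial satisfies $A(r,L)$ for every $r$, with a suitable $L$, and $R=n^{d/2+o(1)}$. For $k=1$ the posterior is a product of banana-shaped densities and truncated normals.

Theorem A.3 shows that every mixture of degree $k$ with $1+CV^2\le n^{o(1)}$ has at least $n^{-o(1)}R^{1/(k+1)}$ components. It also shows that (6) is attained up to $o(\log n)$. The reason is that a polynomial curve of degree $k$ lies in a $k$-dimensional plane. An arc of length $h$ of the curve $(x,x^2,\dots,x^{k+1})$ departs from every such plane by order $h^{k+1}$.

## 5 Summary and Conclusions

For the smooth integrands of Section 2.1, the size of a good mixture importance function is bounded by a root of the volume of the high-density region. The order of the root is one more than the degree of the components. Crossings and degenerate Hessians cost no more, to first order in the exponent, than this volume allows.

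The results have limits. The dimension is fixed, and the constants are not controlled as it grows. The root law is sharp in the worst case for $p\ge k+1$, but particular posteriors, such as those on straight ridges, need fewer components. We do not determine the best exponent when $p\le k$. Finally, the rule of Section 3 assumes that its global maximizations can be carried out.

## Appendix

The letters $C,c$ denote positive constants that may change from line to line. They may depend on $p,k,\alpha,r,L$ and other fixed parameters, but not on $n$ or otherwise on $K$. The Euclidean $t$-neighborhood of a set $E$ is written $E^t$. Comparison with a maximal $t$-separated subset of $E$ shows that $\mathrm{vol}\,E^{at}\le C_a\mathrm{vol}\,E^t$. It also shows that $\mathrm{vol}\,E^t\le C\,\mathrm{vol}(E^t\cap\Theta)$ when $E\subset\Theta$ and $t\le1$.

Call a set **simple** if it is a Boolean combination of a bounded number of polynomial inequalities of bounded degree. The bounds are constants in the above sense, and the coefficients are arbitrary. A function is simple if its graph is. We use four standard facts.

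**(F1)** A set defined from simple sets by a first-order formula of bounded length is simple. In particular, neighborhoods, images and derivatives of simple objects are simple.

**(F2)** For fixed $l$, a simple function on an open set is $C^l$ outside a relatively closed simple null set. On any line, the domain of a simple function splits into at most $C$ points and intervals, on each of which the function is continuous and monotone. For (F1) and (F2), see Bochnak, Coste and Roy (1998).

**(F3)** If $E$ is a simple subset of a fixed ball, then $\mathrm{vol}(\partial E)^t\le Ct$ for $t\le1$ (Wongkew 1993). Hence $\mathrm{vol}\,E^t\le\mathrm{vol}\,E+Ct$, and $E$ contains a cube of side $c\,\mathrm{vol}\,E$.

**(F4)** Up to a null set, a simple subset of a fixed ball is a disjoint union of at most $C$ sets, each of which has, in suitable orthogonal coordinates, the form
$$\{(y,t):\ y\in B,\ a(y)<t<b(y)\}.$$
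Here $B$ is open and simple, $a$ and $b$ are simple and $C^1$, and $|\nabla a|\le C$. This is the decomposition into L-regular cells of Kurdyka (1992). Its version with parameters (Kurdyka and Parusiński 2006) gives the uniformity in the coefficients.

**Lemma A.1** *Let $E$ be a simple subset of a fixed ball, and let $0<\tau<1/2$. Apart from a set of volume at most $\tau$, $E$ is a disjoint union of at most $C\log^p(1/\tau)$ charts $OG(\Omega)$. In each chart, $O$ is orthogonal, $\Omega$ is open and simple, $G$ is simple and $C^1$, and for some $w_1,\dots,w_p>0$,*

$$\prod_i(0,w_i/2)\subset\Omega\subset\prod_i(0,w_i),\qquad G_i(v)=v_i+a_i(v_1,\dots,v_{i-1}),\qquad\|DG\|\le C. \tag{11}$$

*Proof:* For $p=1$, the set $E$ consists of boundedly many points and intervals. For $p>1$, (F4) lets us assume that $E=\{y\in B,\ a(y)<t<b(y)\}$.

Discard the part where $b-a\le c\tau$. Split the rest of $B$ into $C\log(1/\tau)$ simple sets, on each of which $w_p/2<b-a\le w_p$ for some dyadic number $w_p$. Apply the induction hypothesis to each of these sets with $c\tau^2$ in place of $\tau$. For a resulting chart $y(v')=O'G'(v')$, $v'\in\Omega'$, put

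$$G(v',v_p)=\big(G'(v'),\ v_p+a(y(v'))\big),\qquad\Omega=\{v'\in\Omega',\ 0<v_p<(b-a)(y(v'))\},$$

and $O=\mathrm{diag}(O',1)$. Then (11) holds, the last part by the chain rule. The discarded volume is at most $\tau$ if $c$ is small. □

The next lemma is the geometric form of the root law.

**Lemma A.2** *Fix an integer $J\ge1$. Let $E$ be a simple subset of a fixed ball, let $0<\delta,\rho<1/2$, and put $V=\mathrm{vol}\,E^\delta$ and $\Lambda=\log^{pJ}(1/\rho)$. There are disjoint simple sets $A_1,\dots,A_N\subset E$ and cells $\Gamma_j\supset A_j^{\rho\delta}$ of degree $k$ such that*

$$N\le C\Lambda\rho^{-p}\Big(\frac V{\delta^p}\Big)^{1/(k+1)},\qquad\sum_j\mathrm{vol}\,\Gamma_j\le C\Lambda V,\qquad\mathrm{vol}\Big(E\setminus\bigcup_jA_j\Big)\le C\rho^J.$$

*Proof:* Apply Lemma A.1 with $\tau=\rho^{J+1}$ and consider one chart. We may take $O=I$. Call an index $i$ *long* if $w_i\ge\delta$ and *short* otherwise. Put $W=\prod_i\max(w_i,\delta)$.

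*Step 1: $W\le CV$.* Let $\bar v$ be $v$ with each short coordinate replaced by $w_i/4$. On the box $\prod_i(0,\max(w_i,\delta)/2)$, the triangular map $v\mapsto(v_i+a_i(\bar v))_i$ is injective and preserves volume. Its value lies within $\sqrt p\,\delta$ of $G(\bar v)\in E$. Hence $2^{-p}W\le\mathrm{vol}\,E^{\sqrt p\delta}\le CV$.

*Step 2: derivative bounds on most of the chart.* Write $D_j=w_j\,\partial/\partial v_j$. Suppose that a simple function $h$ satisfies $|h|\le b$ on an open simple set $U\subset\Omega$. By (F2), its variation within $U$ along any line is at most $Cb$. Therefore

$$\int_U|D_jh|\le Cb\prod_iw_i,$$

and $|D_jh|\le b/\rho$ outside a subset of $U$ of volume at most $C\rho\prod_iw_i$.

Apply this repeatedly, starting from the bounded entries of $DG$. We obtain an open simple set $\Omega_0\subset\Omega$, with $\mathrm{vol}(\Omega\setminus\Omega_0)\le C\rho\,\mathrm{vol}\,\Omega$, on which $G$ is $C^{k+1}$ and $|D^\nu\partial_iG|\le C\rho^{-k}$ for all $i$ and all $|\nu|\le k$. In terms of ordinary derivatives,

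$$|\partial^\nu G|\le C\rho^{-k}\,\frac{\min\{w_i:\nu_i>0\}}{\prod_iw_i^{\nu_i}}\qquad\text{on }\Omega_0,\quad|\nu|=k+1. \tag{12}$$

Let $\Omega_1$ be the set of $v$ for which the closed box with center $v$ and half-sides $\rho w_i$ lies in $\Omega_0$. Applying (F3) in the coordinates $v_i/w_i$ gives

$$\mathrm{vol}(\Omega\setminus\Omega_1)\le C\rho\,\mathrm{vol}\,\Omega. \tag{13}$$

*Step 3: subdivision.* Tile $\mathbb R^p$, starting at the origin, by half-open boxes $Q$ with sides

$$l_i=\rho w_i(\delta/w_i)^{1/(k+1)}\ \ (i\text{ long}),\qquad l_i=\rho w_i\ \ (i\text{ short}).$$

Long sides are at least $\rho\delta$ and short sides are less than $\rho\delta$. Keep the boxes that meet $\Omega_1$. Their closures lie in $\Omega_0$, and their number is at most

$$\prod_i(2w_i/l_i)=(2/\rho)^p(W/\delta^p)^{1/(k+1)}. \tag{14}$$

The pieces $A_j$ contributed by this chart are the sets $G(Q\cap\Omega_1)$.

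Fix a box $Q$. Freeze the short variables at its center, and let $P_i$ be the Taylor polynomial of degree $k$ of $a_i$ in the long variables, taken at the center. Freezing changes $a_i$ by at most $C\rho\delta$ on $Q$. If $|\nu|=k+1$ and $\nu$ involves only long indices, then (12) gives

$$|\partial^\nu G|\prod_il_i^{\nu_i}\le C\rho\delta\,\frac{\min\{w_i:\nu_i>0\}}{\prod_iw_i^{\nu_i/(k+1)}}\le C\rho\delta,$$

because a minimum does not exceed a geometric mean. Thus

$$|a_i-P_i|\le C\rho\delta\quad\text{on }Q. \tag{15}$$

*Step 4: the enclosing cell.* Let $j$ be long. By (11) and (15), $P_i$ oscillates by at most $Cl_j$ along each segment crossing $Q$ in direction $j$. All norms on polynomials of degree at most $k$ are equivalent. It follows that $|\partial_jP_i|\le C$ on $Q$, and then that $|\partial_jP_i|\le C_b$ on the concentric dilate $bQ$, for each fixed $b$. Since $P_i$ does not involve the short variables, this bound holds whatever their values.

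Put $T_i(v)=v_i+P_i(v_1,\dots,v_{i-1})$. Suppose that $v\in Q$ and $|x-G(v)|\le\rho\delta$, and let $v'=T^{-1}(x)$. Then

$$|v_i'-v_i|\le\rho\delta+|a_i(v)-P_i(v)|+|P_i(v)-P_i(v')|.$$

Induction on $i$ gives $|v_i'-v_i|\le C_i\rho\delta$. Indeed, the last term involves only earlier long coordinates, and by the induction hypothesis these lie in a fixed dilate of $Q$.

Hence $G(Q)^{\rho\delta}\subset\Gamma=T(Q^+)$, where $Q^+$ is the concentric closed box with sides $C\max(l_i,\rho\delta)$. The set $\Gamma$ is a cell of degree $k$, and $T$ preserves volume. So the cells of this chart have total volume at most

$$C\prod_i\frac{w_i}{l_i}\max(l_i,\rho\delta)=CW. \tag{16}$$

*Step 5: iteration.* The remainders $OG(\Omega\setminus\Omega_1)$ are simple subsets of $E$. There are at most $C\log^p(1/\rho)$ of them, and by (13) their total volume is at most $C\rho\,\mathrm{vol}\,E$. Treat each remainder as $E$ was treated, for $J$ rounds in all.

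Since $J$ is fixed, every set that arises is simple, and at most $C\Lambda$ charts occur. Each chart lies in $E$, so Step 1 applies with the original $V$. Summing (14) and (16) gives the first two assertions. The uncovered volume is at most $C\rho^J+C\Lambda\rho^{J+1}\le C\rho^J$. □

**Lemma A.3** *There is an exponent $B=B(p,\alpha)$ with the following property. If $A\subset[0,1]^p$ is simple and $0<\sigma\le1/10$, then some nonnegative combination $u$ of at most $\sigma^{-B}$ functions $\psi((z-y)/s)$ satisfies $u\ge1_A$ and $\int u\le\mathrm{vol}\,A+C\sigma$.*

*Proof:* Choose $b\ge1$, bounded by a power of $1/\sigma$, such that $\psi$ gives mass at least $1-\sigma$ to $[-b,b]^p$. We have $|\nabla\log\psi(z)|\le C|z|$. So for $h=c\sigma/b$, with $c=c(p,\alpha)$, the function $\log\psi$ varies by at most $\sigma$ on every cube of side $h$ that meets $[-b,b]^p$. Put $s=\sigma/b$ and

$$u(z)=(1+3\sigma)\sum_yh^p\,\psi\big((z-y)/s\big),$$

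where $y$ runs over the points of $sh\mathbb Z^p$ within sup-norm distance $2\sigma$ of $A$.

For $z\in A$, the sum contains a Riemann sum for $\psi$ over $[-b,b]^p$. Hence $u(z)\ge(1+3\sigma)e^{-\sigma}(1-\sigma)\ge1$. Each term of the sum has integral $(sh)^p$, so (F3) gives the bound on $\int u$. There are at most $(2/(sh))^p$ terms, and this is bounded by a power of $1/\sigma$ depending only on $p$ and $\alpha$. □

We record two consequences of $A(2,L)$. For $\theta$ within distance $1/2$ of $\Theta$ and a small constant $t$,

$$0\le K(\theta-t\nabla K(\theta))\le K(\theta)-\tfrac t2|\nabla K(\theta)|^2.$$

Therefore

$$\sqrt K\ \text{ is $C$-Lipschitz on }\Theta^{1/2}. \tag{17}$$

In particular, $nK\le\log n+1$ within distance $c(n\log n)^{-1/2}$ of a minimizer over $\Theta$. For large $n$ this gives

$$Z\ge n^{-p-1},\qquad\text{whereas}\qquad f\le n^{-p-2}\ \text{ outside }S. \tag{18}$$

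The same argument with radius $c\sqrt{(\log n)/n}$ gives $R\ge1$ for large $n$.

**Theorem A.1 (Root law)** *Fix $p\ge1$, $k\ge1$, $\alpha\in(0,\infty]$ and $\eta>0$. There are $r$ and $c_0>0$, depending only on $p,\alpha,\eta$, such that the following hold whenever $K$ satisfies $A(r,L)$ and $n\ge n_0(p,k,\alpha,\eta,L)$.*

*(i) Some mixture $g$ of at most $n^\eta R^{1/(k+1)}$ components of degree $k$ satisfies $\pi\le(1+n^{-c_0})\,g$ everywhere.*

*(ii) The uniform density $q$ on some cell of degree $k$ satisfies (6).*

*Proof:* Put

$$\gamma=\frac{\min(\eta,1/2)}{3p+3+(p+3)(B+p)},\qquad\sigma=n^{-\gamma},\qquad\delta=\sigma n^{-1/2},\qquad\zeta=n^{-2p-3},$$

and let $r=\lceil2/\gamma\rceil$. Throughout, $n$ is large.

*Step 1: slices.* Partition $\Theta$ into cubes of side $1/\lceil1/\sigma\rceil$. On each cube, $K$ is within $C\sigma^r\le Cn^{-2}$ of a Taylor polynomial $P$ of degree $r-1$. Divide the cube into the simple sets

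$$E=\{\theta:\ i\sigma\le nP(\theta)<(i+1)\sigma\},\qquad i\in\mathbb Z,$$

and put $h_E=e^{-i\sigma}$. Keep the slices that meet $S$. There are at most $C\sigma^{-p-1}\log n$ of them, and they satisfy

$$h_E\le2,\qquad|f/h_E-1|\le C\sigma\ \text{ on }E. \tag{19}$$

By (17), moving a distance $2\delta$ from a point of $E$ changes $nK$ by at most $C\sigma\sqrt{\log n}$. So on $E^{2\delta}\cap\Theta$ we have $f\ge h_E/2$ and $nK\le(p+3)\log n$. Hence

$$h_E\,\mathrm{vol}\,E^{2\delta}\le CZ,\qquad\delta^{-p}\,\mathrm{vol}\,E^{2\delta}\le C\sigma^{-p}R. \tag{20}$$

*Step 2: cells.* Apply Lemma A.2 to each set $E^\zeta$, with $\rho=\sigma$ and a fixed $J>p(2p+3)/\gamma$. The uncovered volume is less than that of a ball of radius $\zeta$. Every point of $E$ is therefore within $\zeta$ of some piece $A_j$. Also $A_j^\zeta\subset\Gamma_j$, since $\zeta\le\sigma\delta$.

Number the pieces from all slices together as $j=1,\dots,N$. Write $E_j$ for the slice that produced piece $j$, and $h_j$ for its height. Lemma A.2 and (20), with logarithms absorbed into one factor $1/\sigma$, give

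$$N\le\sigma^{-3p-2}R^{1/(k+1)}\le n^p,\qquad\sum_jh_j\,\mathrm{vol}\,\Gamma_j\le\sigma^{-p-2}Z. \tag{21}$$

The pieces from one slice are disjoint. So (F3), (18) and (19) give

$$\sum_jh_j\,\mathrm{vol}\,A_j^\zeta\le\sum_Eh_E\,\mathrm{vol}\,E+Cn^p\zeta\le(1+C\sigma)Z. \tag{22}$$

*Step 3: proof of (i).* Write $\Gamma_j=\Phi_j([0,1]^p)$. Apply Lemma A.3 to $\Phi_j^{-1}(A_j^\zeta)$, with $\sigma^{p+3}$ in place of $\sigma$, and call the result $u_j$. Then $u_j\circ\Phi_j^{-1}$ is a nonnegative combination of components of degree $k$. It is at least one on $A_j^\zeta$, and its integral is at most $\mathrm{vol}\,A_j^\zeta+C\sigma^{p+3}\mathrm{vol}\,\Gamma_j$. Put

$$F=(1+C\sigma)\sum_jh_j\,u_j\circ\Phi_j^{-1}+Cn^{-p-2}\psi.$$

The sum dominates $f$ on $S$ by (19), and the last term dominates $f$ elsewhere by (18). By (18), (21) and (22), $\int F\le(1+C\sigma)Z$. The number of components is at most $N\sigma^{-(p+3)B}+1\le n^\eta R^{1/(k+1)}$. Take $g=F/\int F$ and $c_0=\gamma/2$.

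*Step 4: proof of (ii).* Let $b_j=\mathrm{vol}(A_j\cap E_j)$. By (18), (19) and the bound on the uncovered volume, $\sum_jh_jb_j\ge Z/2$. The indices with $h_jb_j<Z/(8N)$ contribute at most $Z/8$ to this sum. By (21), so do those with $b_j<\sigma^{p+2}\mathrm{vol}\,\Gamma_j/8$. Choose an index $j$ of neither kind.

By (F3), $\Phi_j^{-1}(A_j\cap E_j)$ contains an axis-parallel cube of side $c\sigma^{p+2}$. Its image is a cell $\Gamma\subset E_j$ with

$$h_j\,\mathrm{vol}\,\Gamma\ge c\,\sigma^{p(p+2)}Z/N.$$

Since $f\ge h_j/2$ on $\Gamma$, the uniform density on $\Gamma$ satisfies

$$\mathrm{KL}(q\,\|\,\pi)\le\log\frac{2Z}{h_j\,\mathrm{vol}\,\Gamma}\le\log N+p(p+2)\gamma\log n+C.$$

Now (21) and the choice of $\gamma$ give (6). □

**Corollary A.1** *Let $X_1,\dots,X_n$ be independent with density $\ell(x\mid\theta_0)$, where $\theta_0\in\Theta$. Put*

$$K_n(\theta)=\frac1n\sum_{i=1}^n\log\frac{\ell(X_i\mid\theta_0)}{\ell(X_i\mid\theta)},\qquad K_\infty=EK_n.$$

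*Let the prior be the restriction to $\Theta$ of a positive smooth function $\varpi$ on $\Theta^+$. Suppose that*

*(a) $K_\infty\ge0$ on $\Theta^+$, and $\mathrm{vol}\{\theta\in\Theta:K_\infty\le t\}\le t^{\lambda-o(1)}$ as $t\to0$;*

*(b) for each $r$, the $C^r(\Theta^+)$ norm of $K_n$ is bounded in probability;*

*(c) $\sup_{\Theta^+}(K_\infty/2-K_n)=O_P(1/n)$.*

*Then for each $k\ge1$ and $\eta>0$, with probability tending to one, both conclusions of Theorem A.1 hold for the posterior with $R$ replaced by $n^{p/2-\lambda}$.*

For analytic $K_\infty\ge0$ that is not identically zero, (a) holds with $\lambda$ the learning coefficient. Condition (c) follows from the standard form $K_n=K_\infty-\sqrt{K_\infty/n}\,\xi_n$ with $\sup|\xi_n|=O_P(1)$. This form holds under the fundamental conditions of Watanabe (2009, Chapter 6), imposed on $\Theta^+$.

*Proof:* Let $K$ be $K_n-n^{-1}\log\varpi$ minus its minimum over $\Theta^+$. Since $K_n(\theta_0)=0$, condition (c) shows that this minimum is $O_P(1/n)$. So $K(\theta_0)=O_P(1/n)$. By (b), condition $A(r,L)$ then holds with probability arbitrarily near one when $L$ and $n$ are large.

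Also $K_\infty\le2K+O_P(1/n)$ uniformly. By (a), $R\le n^{p/2-\lambda+\eta}$ with probability tending to one. Apply Theorem A.1 with $\eta/2$. □

**Theorem A.2** *Let $\alpha<\infty$, and let $K$ satisfy $A(4,L)$. For $n\ge n_0(p,L)$, the rule of Section 3.1 satisfies (9), with $C=C(p,\alpha,L)$.*

*Proof:* Let $H_j$ be the Hessian of $K$ at $\theta_j$. For $|h|\le1$,

$$K(\theta_j+h)+K(\theta_j-h)=2K(\theta_j)+h'H_jh+O(|h|^4). \tag{23}$$

Recall that $K\ge0$ and $K(\theta_j)\le\beta$. Taking $|h|=\beta^{1/4}$ shows that $H_j\succeq-C\sqrt\beta I$. Hence $H_j\preceq M_j\preceq H_j+C\sqrt\beta I$.

*An ellipsoid on which $K$ is small.* Let $B_j=\{h:h'M_jh\le\beta\}$. For $h\in B_j$ we have $|h|\le\beta^{1/4}$, so (23) gives $0\le K(\theta_j\pm h)\le C\beta$. The function $t\mapsto K(\theta_j+th)$ and its fourth derivative are therefore bounded by $C\beta$ on $[-1,1]$. Comparison with its cubic Taylor polynomial gives the same bound for its first derivative. Thus

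$$|K(\theta_j+th)-K(\theta_j)|\le C\beta|t|,\qquad h\in B_j,\ |t|\le1. \tag{24}$$

*Chords of $S$.* We claim that

$$h'M_jh\le C(\beta+|h|^4)\qquad\text{whenever }\theta_j+h\in S. \tag{25}$$

Put $b=\beta+|h|^4$. The points $\theta_j+th$ with $-1\le t\le2$ lie in $\Theta^+$. Let $P$ be the cubic Taylor polynomial of $K(\theta_j+th)$ at $t=0$. Then $P\ge-Cb$ on $[-1,2]$, and $|P(0)|,|P(1)|\le Cb$. Write

$$P(t)=(1-t)P(0)+tP(1)+t(t-1)\,l(t),$$

with $l$ affine. Evaluation at $-1$, $2$ and $1/2$ gives $l(-1)\ge-Cb$, $l(2)\ge-Cb$ and $l(1/2)\le Cb$. Since $l(1/2)$ is the average of $l(-1)$ and $l(2)$, both coefficients of $l$ are $O(b)$. So $h'H_jh=P''(0)\le Cb$. As $\sqrt\beta\,|h|^2\le b$, (25) follows.

*The count.* For small $c$, the sets $\theta_j+cB_j$ are disjoint. By (24) they lie in $\{\theta\in\Theta^+:nK\le(p+3)\log n\}$. Adding their volumes and using $n\beta\ge1$ gives

$$\sum_j(\det M_j)^{-1/2}\le CR^+. \tag{26}$$

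Next let $B_j^*=\{u:u'M_j^{-1}u\le c^2\}$. Take $u\in B_j^*$ and $h=\theta_i-\theta_j$ with $i\ne j$. Then $|h|^4\ge\beta$, so for small $c$, (25) gives

$$u'h\le c\,(h'M_jh)^{1/2}<\tfrac12|h|^2.$$

This says that $\theta_j+u$ is closer to $\theta_j$ than to $\theta_i$. The ellipsoids $\theta_j+B_j^*$ are therefore disjoint. They lie in a fixed ball because $M_j\preceq CI$. Hence

$$\sum_j(\det M_j)^{1/2}\le C. \tag{27}$$

By (26), (27) and the Cauchy–Schwarz inequality, $m^2\le CR^+$.

*The weights.* Given $\theta\in S$, let $j$ be the first index with $|\theta-\theta_j|<\beta^{1/4}$. The point $\theta$ was eligible when $\theta_j$ was chosen, so $f(\theta)\le f(\theta_j)$. By (25), $|T_j^{-1}(\theta-\theta_j)|^2\le C\log n$. Therefore

$$f(\theta)\le C(\log n)^{(p+\alpha)/2}f(\theta_j)\,|T_j|\,g_j(\theta).$$

Outside $S$ we have $f\le Cn^{-p-2}\psi$.

It remains to bound the normalizing constant in Step 3 of the rule. By (24), $e^{-nK}\ge cf(\theta_j)$ on the set $\theta_j+B_j/\log n$. These sets are disjoint, lie in $\Theta^+$, and have volume $c(\log n)^{-p/2}|T_j|$. Together with (18), this gives

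$$\sum_jf(\theta_j)|T_j|+n^{-p-2}\le C(\log n)^{p/2}Z^+,$$

and the bound on $\sup w$ follows. □

**Theorem A.3** *Let $K$ be given by (10), and let $n$ be large.*

*(i) If a mixture of $m$ components of degree $k$ has $1+CV^2=\kappa<\infty$, then $m\ge c\,\kappa^{-C}n^{d/(2k+2)}$.*

*(ii) The uniform density $q$ on any cell of degree $k$ satisfies $\mathrm{KL}(q\,\|\,\pi)\ge\frac d{2k+2}\log n-C\log\log n$.*

*Proof:* Integrate first over all coordinates other than the $d$ leading coordinates $x_1$ of the blocks. This shows that $Z$ is of order $n^{-(p-d)/2}$, that $E_\pi e^{nK/2}\le C$, and that the leading coordinates have joint density at most $C$ on $[0,1]^d$.

*A bound for one map.* Let $\Phi$ have degree $k$, let $Q$ be a cube, and let $\Lambda\ge1$. Suppose that on $\Phi(Q)$, in every block,

$$|x_1|\le\Lambda,\qquad|x_l-x_1^l|\le\Lambda n^{-1/2}\quad(2\le l\le k+1). \tag{28}$$

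We claim that

$$\pi(\Phi(Q))\le C\Lambda^{2d}n^{-d/(2k+2)}. \tag{29}$$

Fix a block, and let $[a,a+h]$ be the range of $x_1$ on $\Phi(Q)$. Restrict attention to a segment of $Q$ joining points where the two extremes are attained. On this segment each $x_l$ is a polynomial of degree at most $k$ in one variable.

Put $y=(x_1-a)/h$. Expand $1,y,\dots,y^{k+1}$ in powers of $x_1$, and replace each $x_1^l$ by $x_l$. This approximates all $k+2$ functions by polynomials of degree at most $k$, with error at most

$$C\Lambda^{k+2}n^{-1/2}\min(1,h)^{-(k+1)}.$$

Evaluate at $k+2$ points where $y=0,\frac1{k+1},\dots,1$. The functions give a fixed invertible Vandermonde matrix, while their approximations give a matrix of rank at most $k+1$. The error is therefore at least $c$, so $\min(1,h)\le C\Lambda^2n^{-1/(2k+2)}$. Taking the product over the blocks proves (29).

To verify (28) we use the Remez inequality of Brudnyi and Ganzburg (1973). For a polynomial $P$, a convex body $Q\subset\mathbb R^p$ and a measurable set $E\subset Q$ of positive volume,

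$$\sup_Q|P|\le(4p\,\mathrm{vol}\,Q/\mathrm{vol}\,E)^{\deg P}\,\sup_E|P|. \tag{30}$$

*Proof of (i).* Write $g=\sum_i\varepsilon_ig_i$. By Markov's inequality, the set

$$U=\{\theta\in\Theta:\ nK\le C,\ \pi\le4\kappa g\}$$

has $\pi(U)\ge1/2$. Split $\pi1_U$ into the parts $\pi_i=\pi1_U\,\varepsilon_ig_i/g$, with masses $a_i$. Then $\pi_i\le4\kappa\varepsilon_ig_i$. Some index has both $a_i\ge1/(8m)$ and $a_i\ge\varepsilon_i/8$. For this index, $g_i(U)\ge1/(32\kappa)$.

Let $\Phi$ be the map of this component. Choose a cube $Q$ of side $C\kappa^C$ outside which $\psi$ has mass at most $1/(64\kappa)$. The mass of $\pi_i$ outside $\Phi(Q)$ is at most $\varepsilon_i/16\le a_i/2$, so

$$\pi(\Phi(Q))\ge\frac1{16m}.$$

The set $Q\cap\Phi^{-1}(U)$ has $\psi$-mass at least $1/(64\kappa)$. Since $\psi$ is bounded, it occupies a fraction at least $c\kappa^{-C}$ of $Q$. By (30), condition (28) holds with $\Lambda=C\kappa^C$. Now (29) gives (i).

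*Proof of (ii).* We may assume that $\mathrm{KL}(q\,\|\,\pi)\le p\log n$, so the cell lies in $\Theta$. The entropy inequality gives

$$E_q(nK/2)\le\mathrm{KL}(q\,\|\,\pi)+\log E_\pi e^{nK/2}\le C\log n.$$

Thus $nK\le C\log n$ on at least half of the cell. By (30), condition (28) holds with $Q=[0,1]^p$ and $\Lambda=C\sqrt{\log n}$. Finally $\mathrm{KL}(q\,\|\,\pi)\ge-\log\pi(\Phi(Q))$, and (29) gives (ii). □
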